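# The radius of optimality-invariance in the multiple-vehicle routing problem with split pick-ups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much the supply amounts in the multiple-vehicle routing problem with split pick-ups (mVRPSP) can change before the optimal routes must change. With $M$ suppliers, the known optimality-invariance condition certifies only changes of order at most $2^{-M}$ at a typical point of the unit cube. We prove that for arbitrary load-independent costs and route restrictions, and in every cube of supply vectors of side $\sigma\le1$, all but a fraction $\gamma$ of the vectors admit routes that stay exactly optimal when every supply changes by up to $\sigma\exp(-O(\sqrt M\ln^2(M/\gamma)))$. The power $\sqrt M$ cannot be improved. For infinitely many $M$ we construct symmetric metric costs and a cube of side $M^{-10}$ in which, at almost all points, a change of $\exp(-\Omega(\sqrt M))$ in one supply changes the optimal cost. This holds both with unrestricted routes and with at most two stops per truck. The invariance theorem extends to every choice among finitely many integral polymatroids. The construction shows that the inverse-polynomial stability known from the smoothed analysis of 0–1 programs fails for the mVRPSP.

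*Keywords:* Vehicle routing; Split deliveries/pick-ups; Optimality-invariance; Smoothed analysis; Polymatroids

## 1. Introduction

A carrier that serves the same suppliers every day seldom collects the same amounts twice. It must therefore decide

(1) which routes to operate for the current supply amounts, and

(2) how far those amounts may move before the routes have to be redesigned.

This paper concerns the second question for the multiple-vehicle routing problem with split pick-ups (mVRPSP), in which several trucks may share the supply of one location.

The question was raised by Lee et al. (2006), who reported that dispatchers keep their routes when supplies vary slightly. They proved that the optimal routes depend on the supply vector only through its *n-vector*, the list of all subset sums rounded up to whole truckloads. They called this property *optimality-invariance*. They also noted that the resulting regions are small when the number $M$ of suppliers is large, and they proposed extending the concept to other problems. Their condition is sufficient but not necessary, so it leaves open how large the true regions of invariance are.

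We determine the guarantee that holds for all costs and typical supplies, up to logarithmic factors in the exponent. At a typical point of the unit cube, the n-vector changes within distance of order $2^{-M}$. We show that the optimal routes typically survive to distance $\exp(-O(\sqrt M\ln^2M))$, in the unit cube and in every cube of inverse-polynomial side. Consequently, $O(\sqrt M\ln^2M)$ fractional binary digits of each supply typically determine an exactly optimal solution. The proof applies to any model whose solutions have integral polymatroids as their sets of feasible supplies and whose costs do not depend on the loads.

Our second contribution is a family of metric instances in which the typical radius, in a cube of inverse-polynomial side, is at most $\exp(-\Omega(\sqrt M))$. The best general guarantee is thus neither polynomially nor exponentially small.

Most work on split pick-ups treats the supplies as fixed. Dror and Trudeau (1990) described the structure of optimal solutions, Archetti et al. (2006) bounded the savings from splitting, and Balster et al. (2023) developed exact algorithms. Robust routing (Sungur et al., 2008; Gounaris et al., 2013) seeks routes that remain feasible over a set of demands. We require them to remain optimal.

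The closest results come from smoothed analysis (Spielman and Teng, 2004). Beier and Vöcking (2006) considered 0–1 programs with independently perturbed constraint coefficients. They proved that the slack of the optimum, and the violation of every better solution, are at least inverse-polynomial with high probability. Logarithmically many digits therefore determine the optimum. Moitra and O'Donnell (2012) and Brunsch and Röglin (2015) obtained polynomial bounds on the number of Pareto optima for a fixed number of independently perturbed linear functions. In routing, however, the same $M$ supplies enter the capacity constraints of all trucks, and the number of trucks is unbounded. These theorems do not apply, and our construction shows that inverse-polynomial stability fails. To our knowledge, no cost-independent guarantee of the form $2^{-o(M)}$ was known.

The square root arises from a balance. For typical supplies, a group of suppliers can fill its trucks to about $d\ln M$ digits only if it has more than $d$ members. A solution then contains at most $M/d$ such groups. Once $d$ is somewhat larger than $\sqrt M$, there are more scales of precision than groups. We show that a scale at which the groups do not change forces the optimum to be locally constant. Conversely, about $\sqrt M$ groups of about $\sqrt M$ suppliers can each consume a constant fraction of the remaining spare capacity.

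Section 2 states the problem and the results. Section 3 develops the properties of optimal solutions that we need. Section 4 proves the invariance theorem, and Section 5 gives the construction. Section 6 discusses limitations and open questions.

## 2. Preliminaries and statement of the results

Let $V=\{1,\dots,M\}$, $M\ge2$, be the set of suppliers, and let $0$ denote the depot. We write $e_i$ for a unit vector, $e_J=\sum_{i\in J}e_i$, $e=e_V$ and $e_0=0$. For a vector $a$, let $a(J)=\sum_{i\in J}a_i$. The distance from a real number $x$ to the nearest integer is $\langle x\rangle$. Cubes are closed and axis-parallel, and a "fraction" of a cube refers to volume.

The supply vector $a\in\mathbb R^M_+$ is measured in truckloads. A *route* is a non-empty set of suppliers. We are given a family $R$ of permitted routes covering $V$, with costs $c(r)\ge0$ that do not depend on the loads. When travel costs $c_{ij}$ are given, $c(r)$ is the length of a shortest tour through $r$ and the depot.

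A *plan* $T$ is a finite collection of permitted routes, with repetitions allowed, and its cost is the sum of their costs. The plan is *feasible* for $a$ if the supplies can be divided among its routes so that each route collects at most one truckload, and only from suppliers that it visits. The mVRPSP asks for a feasible plan of least cost $z(a)$.

**Definition 1.** A supply vector $a$ is *$\delta$-invariant* if a single plan is optimal for every $a'\in\mathbb R^M_+$ with $\|a'-a\|_\infty\le\delta$. The loads may depend on $a'$.

Lee et al. (2006) showed that the optimal plans are determined by $n(a)=(\lceil a(J)\rceil)_{\emptyset\ne J\subseteq V}$. A change in $n(a)$ need not affect the routes. For example, if two suppliers lie on a line on opposite sides of the depot, then two dedicated trips are optimal throughout $(0,1]^2$, although $n(a)$ changes at $a_1+a_2=1$. The following observation measures the reach of the n-vector.

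**Proposition 2.** *Let $a$ be uniform in $[0,1]^M$ and let $0<\delta\le1$. With probability at least $1-1/((2^M-1)\delta)$, adding $\delta$ to a suitable single supply changes $n(a)$.*

**Proof.** The fractional parts of the sums $a(J)$, $J\neq\emptyset$, are uniform. They are pairwise independent, since of two distinct sets one has an element outside the other. The number of them in $(1-\delta,1)$ has mean $(2^M-1)\delta$ and variance at most its mean. Chebyshev's inequality gives the claim. □

Our main result gives a much larger radius.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the routes and their costs be arbitrary, let $0<\gamma\le1/2$, and let $Q\subset\mathbb R^M_+$ be a cube of side $\sigma\le1$. Then all but a fraction $\gamma$ of the vectors in $Q$ are $\delta$-invariant for*

$$\delta=\sigma\exp\!\big(-C\sqrt M\,\ln^2(M/\gamma)\big).\tag{1}$$

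Equivalently, one may start from arbitrary supplies and add independent noise, uniform on $[0,\sigma]$, to each. The conclusion then holds with probability at least $1-\gamma$.

**Corollary 4.** *In the setting of Theorem 3, let $\hat a$ be obtained from $a$ by rounding every supply up to a multiple of $1/\lceil1/\delta\rceil$. For all but a fraction $\gamma$ of $a\in Q$, every plan that is optimal for $\hat a$ is optimal for $a$.*

**Proof.** Such a plan is feasible for $a\le\hat a$, and $z(\hat a)=z(a)$ when $a$ is $\delta$-invariant. □

This bounds the precision needed by methods that require integer supplies, such as the splitting rule of Jones et al. (2025). The next theorem shows that $\sqrt M$ in (1) cannot be replaced by a smaller power of $M$.

**Theorem 5.** *There is a constant $c_0>0$ such that, for infinitely many $M$, there are symmetric travel costs $c_{ij}\in[1,2]$ and a cube $Q\subset(0,2)^M$ of side $M^{-10}$ with the following property. If $R$ contains all routes with at most two suppliers, then only a fraction $O(1/M)$ of the vectors in $Q$ are $\exp(-c_0\sqrt M)$-invariant.*

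Costs in $[1,2]$ satisfy the triangle inequality.

## 3. Properties of optimal plans

### 3.1. A polymatroid formulation

Let $N_T(J)$ be the number of routes of $T$ that meet $J$. By the supply–demand theorem (Gale, 1957), $T$ is feasible for $a\ge 0$ if and only if

$$a(J)\le N_T(J)\qquad\text{for all }J\subseteq V.\tag{2}$$

The function $N_T$ is integer-valued and submodular, and $N_T(\emptyset)=0$. We use no other property of it.

Consider, then, any finite list $N_1,N_2,\dots$ of integer-valued submodular functions on the subsets of $V$ that vanish at $\emptyset$. For $a\in\mathbb R^M$ define

$$f(a)=\min\{p:\ a(J)\le N_p(J)\text{ for all }J\subseteq V\},$$

with $\min\emptyset=\infty$. The function $f$ is isotone: $a\le a'$ implies $f(a)\le f(a')$.

**Theorem 6.** *Let $0<\gamma\le1/2$, and suppose that $f$ is finite on a cube $Q$ of side $\sigma\le1$. For all but a fraction $\gamma$ of $a\in Q$, the cube $a+[-\delta,\delta]^M$, with $\delta$ given by (1), lies in $Q$ and $f$ is constant on it.*

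To deduce Theorem 3, list in order of non-decreasing cost all plans that use each route at most $\lceil\max_{a\in Q}a(V)\rceil$ times. By (2), further copies of a route are never needed on $Q$. Hence plan number $f(a)$ is optimal for every $a\in Q$.

The same deduction covers unsplit pick-ups, limits on the number of trucks or visits, several depots, and trucks of different integer capacities. In the last case $N_T(J)$ is the total capacity of the trucks that meet $J$. In each case we require that every vector in $Q$ has a feasible plan, and that costs and side constraints do not depend on the loads.

### 3.2. Blocks of suppliers

Until the end of Section 4 we fix $f$, $Q$ and $\gamma$ as in Theorem 6. Let $\mu$ be volume in $\mathbb R^M$, normalized so that $\mu(Q)=1$. Put

$$P=\lceil(M/\gamma)^{10}\rceil,\qquad d=\lceil2\sqrt M\ln P\rceil,\qquad h=\lceil\log_2M\rceil,\qquad g=3h+5,\qquad s_t=\sigma P^{-t}.$$

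Then $P\ge1024M^{10}$, $d\ge30$, $g\le\ln P$ and $10\ln M\le\ln P$.

For $a\in Q$, the *slack* of $J\subseteq V$ is $\operatorname{sl}_a(J)=N_{f(a)}(J)-a(J)\ge0$.

**Definition 7.** Two elements of $V\cup\{0\}$ are *equivalent at scale $t$* if no set $J\subseteq V$ with $\operatorname{sl}_a(J)<s_t$ contains exactly one of them. The classes form a partition $\Pi_t(a)$ into *blocks*. The block containing $0$ is *free*, and the others are *tight*.

The partition becomes coarser as $t$ increases. The next lemma says that supply can be moved within a block, and that a tight block holds nearly a whole number of truckloads. Its proof is standard uncrossing (Edmonds, 1970).

**Lemma 8.** *Let $a\in Q$.*

*(i) If $i$ and $j$ lie in the same block of $\Pi_t(a)$ and $0\le\theta\le s_t$, then $f(a+\theta(e_i-e_j))\le f(a)$.*

*(ii) Every union $U$ of tight blocks of $\Pi_t(a)$ satisfies $\langle a(U)\rangle\le M^2s_t$.*

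**Proof.** (i) The move does not change the sum over any set of slack below $s_t$. It raises every other sum by at most $s_t$.

(ii) Let $B$ be a tight block. For each $j\in(V\cup\{0\})\setminus B$, choose a set of slack below $s_t$ that either contains $B$ and omits $j$, or contains $j$ and misses $B$. At most $M$ sets are chosen, and the set for $j=0$ is of the first kind. Let $X$ be the intersection of the sets of the first kind and $Y$ the union of the others. Then $B=X\setminus Y$.

Slack is non-negative and submodular, so the slack of a union or an intersection is at most the sum of the slacks. Hence $X$ and $X\cap Y$ both have slack in $[0,Ms_t]$. Since $a(B)=a(X)-a(X\cap Y)$ and $N_{f(a)}$ is integer-valued, $\langle a(B)\rangle\le Ms_t$. Summing over the blocks in $U$ proves the claim. □

Call $a\in Q$ *generic* if $\langle y^{\mathrm T}a\rangle>s_{d+1}$ for every non-zero $y\in\{-1,0,1\}^M$ with at most $d$ non-zero entries.

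**Lemma 9.** *The non-generic vectors have measure at most $1/P$. If $a$ is generic, then for $t\ge d+2$ every tight block of $\Pi_t(a)$ has more than $d$ elements, and $\Pi_t(a)\ne\Pi_{t+1}(a)$ for at most $M/d$ such values of $t$.*

**Proof.** There are at most $(2M+1)^d$ vectors $y$. For each, fixing all coordinates of $a$ except one in the support of $y$ shows that the condition fails on a set of measure at most $2P^{-d-1}$. This gives the first claim.

The second follows from Lemma 8(ii), since $M^2s_t\le s_{d+1}$. Thus $\Pi_{d+2}(a)$ has at most $M/d$ tight blocks, and every later change reduces their number. □

## 4. Invariance for most supply vectors

We first find, for most $a$, a scale at which the blocks are well behaved. We then show that at this scale a large increase in any one supply is offset by a much smaller decrease in all supplies. Finally, we combine these increases.

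### 4.1. Two volume estimates

The first estimate is a quantitative form of Poincaré recurrence.

**Lemma 10.** *Let $A\subseteq Q$ be measurable, let $\|v\|_\infty\le\sigma/P$, and let $K$ be a positive integer. Let $A'$ be the set of $a\in A$ for which $a+(q/P)v\in A$ holds for fewer than $K$ values $q\in\{1,\dots,P\}$. Then $\mu(A')\le2K/P$.*

**Proof.** The translates $A'+(q/P)v$, $q=0,\dots,P$, lie in a box of measure at most $(1+1/P)^M\le2$. Suppose that a point $x$ lies in $K+1$ of them, and let $q$ be the largest of their indices. Then $x-(q/P)v\in A'$ returns to $A$ at least $K$ times, a contradiction. Hence $(P+1)\mu(A')\le2K$. □

The second estimate bounds the holes of a set, summed over scales, as seen from a typical point of the set. It is in the spirit of the classical estimates for the Marcinkiewicz integral (Stein, 1970, Chapter I). For a set $A\subseteq Q$ described by finitely many linear inequalities and Boolean operations, and for $j\in V$, put

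$$\varepsilon_t(a;A,j)=\Pr_\theta\big[a+\theta e_j\notin A+[0,2s_{t+1}]e_j\big],$$

where $\theta$ is uniform on $[0,s_t]$.

**Lemma 11.** *The set of $a\in A$ with $\sum_{t=1}^{2d+1}\varepsilon_t(a;A,j)>3\ln P$ has measure at most $2/P$.*

**Proof.** Abbreviate the functions to $\varepsilon_t$. Let $A^{(t)}=A+[0,2s_t]e_j$ and $\varphi_t=\prod_{\tau=1}^{t-1}(1+\varepsilon_\tau/2)$.

The function $\varepsilon_\tau$ is $(1/s_\tau)$-Lipschitz in direction $e_j$, and $\sum_{\tau<t}s_t/(2s_\tau)\le\ln2$. Therefore $\varphi_t(a)\le2\varphi_t(a+\theta e_j)$ for $0\le\theta\le s_t$. For such $\theta$, moreover, $a\in A^{(t+1)}$ implies $a+\theta e_j\in A^{(t)}$. Translating by $\theta e_j$ and averaging over $\theta$ gives

$$\int_{A^{(t+1)}}\varphi_t\,\varepsilon_t\,d\mu\le2\int_{A^{(t)}\setminus A^{(t+1)}}\varphi_t\,d\mu .$$

It follows that

$$\int_{A^{(t+1)}}\varphi_{t+1}\,d\mu\le\int_{A^{(t)}}\varphi_t\,d\mu\le\dots\le\mu(A^{(1)})\le2 .$$

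Since $1+x/2\ge \exp(x/3)$ on $[0,1]$, we obtain $\int_A\exp(\frac13\sum_t\varepsilon_t)\,d\mu\le2$. Markov's inequality completes the proof. □

### 4.2. Selecting a scale

Let $\mathcal T=\{d+2,\dots,2d+1\}$. For distinct $i,j\in V$, let $A^{ij}_t$ be the set of $a\in Q$ for which $i$ and $j$ lie in the same block of $\Pi_t(a)$. These sets grow with $t$, and they have the form required in Lemma 11.

**Definition 12.** For $t\in\mathcal T$, a vector $a\in Q$ is *$t$-good* if:

- (G1) $a$ is generic;
- (G2) $\Pi_t(a)=\Pi_{t+g}(a)$;
- (G3) with $B$ ranging over the tight blocks of $\Pi_t(a)$,
$$\sum_B\frac1{|B|}\sum_{i,j\in B,\ i\ne j}\varepsilon_t(a;A^{ij}_t,j)\le\frac d{10};$$
- (G4) whenever $a\in A_t^{ij}$, there is $\theta\in[s_{t+2},s_{t+1}]$ with $a+\theta e_j\in A^{ij}_t$.

**Lemma 13.** *Outside a set of measure at most $5M^2d/P$, every $a\in Q$ is $t$-good for some $t\in\mathcal T$.*

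**Proof.** Discard the non-generic vectors. For each ordered pair $i\ne j$ and each $\tau\in\mathcal T$, discard the exceptional set of Lemma 11 for $A^{ij}_\tau$ and $j$. Also discard that of Lemma 10 for $A^{ij}_\tau$, $v=s_{\tau+1}e_j$ and $K=1$. The total measure discarded is at most $5M^2d/P$.

Let $a$ be a remaining vector. It satisfies (G1) and (G4) for all $t\in\mathcal T$. By Lemma 9, (G2) fails for at most $gM/d$ values of $t$.

For (G3), fix $i$. For $j\ne i$ let $\tau(j)$ be the least $t\in\mathcal T$ with $a\in A^{ij}_t$, if there is one. Enlarging a set cannot increase $\varepsilon_t$, so

$$\sum_{t\in\mathcal T,\ t\ge\tau(j)}\varepsilon_t(a;A^{ij}_t,j)\le\sum_{t=1}^{2d+1}\varepsilon_t(a;A^{ij}_{\tau(j)},j)\le3\ln P .$$

Order these suppliers $j$ by $\tau(j)$. If $j$ is the $q$th, then the block of $i$ has at least $q+1$ elements for all $t\ge\tau(j)$. The left side of (G3), summed over $t\in\mathcal T$, is therefore at most

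$$3M\ln P\sum_{q=1}^{M-1}\frac1{q+1}\le3M\ln P\ln M .$$

Thus (G3) fails for at most $30M\ln P\ln M/d\le3M\ln^2P/d$ values of $t$. Since $gM+3M\ln^2P<d^2$, one of the $d$ values in $\mathcal T$ satisfies all four conditions. □

### 4.3. Raising one supply

This is the central step. We consider the set of suppliers at which an increase is costly, and show that it is close to a union of tight blocks. At two nearby supply vectors, genericity forces this union to be the same. But a non-empty set cannot be nearly integral at both vectors.

**Proposition 14.** *Suppose that $a$ is $t$-good, and that at least $M$ of the vectors $a-qs_{t+g-1}e$, $q=1,\dots,P$, are $t$-good. Then*

$$f(a+s_{t+2}e_i-s_{t+g-2}e)\le f(a)\qquad\text{for all }i\in V.\tag{3}$$

**Proof.** Let $b_0\le b_1\le\dots\le b_M=a$ be distinct $t$-good vectors supplied by the hypothesis, and let $\theta$ be uniform on $[0,s_t]$. For each of these vectors $b$, put

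$$W(b,\theta)=\{i\in V:\ f(b+\theta e_i)>f(a)\}.$$

Let $U(b,\theta)$ be the union of the tight blocks of $\Pi_t(b)$ that have more than half of their elements in $W(b,\theta)$.

*Step 1: $W(b,\theta)$ is close to $U(b,\theta)$.* Fix $b$ and write $W,U$ for the two sets. Since $f(b)\le f(a)$, Lemma 8(i) with $j=0$ shows that $W$ misses the free block. Define

$$\theta_i=\sup\{x\in[0,s_t]:\ f(b+xe_i)\le f(a)\}.$$

Suppose that $i$ and $j$ lie in one tight block, with $i\in W$ and $j\notin W$. Then $\theta_i\le\theta$. Suppose also that $b+\theta'e_j\in A^{ij}_t$ for some $\theta'\in[\theta-2s_{t+1},\theta]$. If $\theta'\ge0$, Lemma 8(i), applied at $b+\theta'e_j$, gives

$$f(b+\theta'e_i)\le f(b+\theta'e_j)\le f(b+\theta e_j)\le f(a).\tag{4}$$

Hence $\theta_i\ge\theta'$, which also holds trivially if $\theta'<0$. So $\theta\in[\theta_i,\theta_i+2s_{t+1}]$, an event of probability at most $2/P$. The probability that no such $\theta'$ exists is $\varepsilon_t(b;A^{ij}_t,j)$. Therefore

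$$\Pr[i\in W,\ j\notin W]\le\varepsilon_t(b;A^{ij}_t,j)+2/P .$$

A tight block $B$ contributes

$$\min\{|B\cap W|,|B\setminus W|\}\le\frac{2\,|B\cap W|\,|B\setminus W|}{|B|}$$

elements to the symmetric difference $U\triangle W$. By (G3),

$$\mathbb E\,|U\triangle W|\le d/5+4M/P\le d/5+1.\tag{5}$$

*Step 2: choosing two vectors.* For every $\theta$, the sets $W(b_q,\theta)$ grow with $q$. Their $M$ increments have total size at most $M$. Hence two consecutive vectors $b$ and $b'$ satisfy $\mathbb E\,|W(b,\theta)\triangle W(b',\theta)|\le1$. Here

$$b'=b+\lambda e,\qquad s_{t+g-1}\le\lambda\le s_{t+g-2}.$$

Use primes for the sets belonging to $b'$. By (5),

$$Z=|U\triangle W|+|W\triangle W'|+|W'\triangle U'|$$

has mean at most $2d/5+3\le d/2$. We may therefore fix $\theta\in[s_t/2,s_t]$ with $Z\le d$.

*Step 3: $U$ is empty.* By (G2) and Lemma 8(ii), both $\langle b(U)\rangle$ and $\langle b'(U')\rangle$ are at most $M^2s_{t+g}$. Hence

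$$\langle b(U)-b(U')\rangle\le2M^2s_{t+g}+M\lambda\le s_{d+1}.$$

Since $|U\triangle U'|\le d$ and $b$ is generic, $U=U'$. Consequently

$$\langle\lambda|U|\rangle=\langle b'(U)-b(U)\rangle\le2M^2s_{t+g}<\lambda .$$

If $U$ were non-empty, then $\lambda\le\lambda|U|\le1/2$, contradicting this inequality. Thus $U=\emptyset$ and $|W|\le d$.

*Step 4: conclusion.* We claim that $f(b+s_{t+2}e_i)\le f(a)$ for every $i$. This is immediate if $i\notin W$, since $\theta\ge s_{t+2}$. If $i\in W$, then $i$ lies in a tight block. By Lemma 9 this block has more than $d$ elements, so it contains some $j\notin W$. Condition (G4) provides $\theta'\in[s_{t+2},s_{t+1}]$ with $b+\theta'e_j\in A^{ij}_t$. As $\theta'\le\theta$, the chain (4) applies and proves the claim. Finally, $b\ge a-s_{t+g-2}e$, which gives (3). □

### 4.4. Raising all supplies

Combining the $M$ increases in (3) one at a time would cost order $M$ scales. We combine them in pairs, which costs only order $\log M$ scales.

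**Lemma 15.** *Fix $t\in\mathcal T$. Outside a set of measure at most $4M/P$, every $a\in Q$ satisfying (3) also satisfies $f(a+2s_{t+h+3}e)\le f(a)$.*

**Proof.** For $I\subseteq V$ and $0\le q\le h$, let

$$D_q(I)=\{a\in Q:\ f(a+s_{t+2+q}e_I-s_{t+g-2-2q}e)\le f(a)\}.$$

We show that for $q<h$,

$$\mu\big((D_q(I)\cap D_q(I'))\setminus D_{q+1}(I\cup I')\big)\le2/P.\tag{6}$$

Put $L=s_{t+2+q}$, $\lambda=s_{t+g-2-2q}$ and $v=Le_I-P\lambda e$. Apply Lemma 10 to $D_q(I')$ with this $v$ and $K=1$. For $a\in D_q(I)\cap D_q(I')$ outside the exceptional set, there is $\theta\in[1/P,1]$ with $b=a+\theta v\in D_q(I')$.

Since $b\le a+Le_I-\lambda e$, we have $f(b)\le f(a)$. Hence $f(b+Le_{I'}-\lambda e)\le f(a)$. Moreover,

$$b+Le_{I'}-\lambda e\ \ge\ a+(L/P)e_{I\cup I'}-P^2\lambda e .$$

Thus $a\in D_{q+1}(I\cup I')$, which proves (6).

Label the leaves of a complete binary tree of height $h$ with the $M$ singletons and with empty sets, noting that $D_0(\emptyset)=Q$. Condition (3) says that $a\in D_0(\{i\})$ for all $i$. Apply (6) at each of the fewer than $2M$ internal nodes. Outside a set of measure at most $4M/P$, we obtain $a\in D_h(V)$. This means that $f(a+(s_{t+h+2}-s_{t+h+3})e)\le f(a)$, and the lemma follows by isotonicity. □

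**Proof of Theorem 6.** Discard the exceptional set of Lemma 13. For each $t\in\mathcal T$, discard that of Lemma 15. Also discard that of Lemma 10, applied to the set of $t$-good vectors with $v=-s_{t+g-2}e$ and $K=M$.

Every remaining $a\in Q$ satisfies the hypothesis of Proposition 14 for some $t\le2d+1$. With $\delta_0=s_{2d+h+4}$, Lemma 15 gives $f(a+2\delta_0e)\le f(a)$. By isotonicity, $f$ is constant on the cube with center $a+\delta_0e$ and radius $\delta_0$.

The points of $Q$ within distance $\delta_0$ of its boundary have measure at most $2M/P$. The conclusion of the theorem therefore holds with radius $\delta_0$, outside a set of centers of measure at most

$$\frac{5M^2d+4Md+2Md+2M}{P}\le\frac{27M^{5/2}\ln P}{P}\le\frac{27M^{5/2}}{\sqrt P}\le\gamma .$$

Finally, $\ln(\sigma/\delta_0)=(2d+h+4)\ln P=O(\sqrt M\ln^2(M/\gamma))$. □

## 5. Instances with a small radius of invariance

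We now prove Theorem 5. The parameters of Sections 3.2 and 4 are no longer in use. We need the following theorem of Lueker (1998), in the form stated and proved by da Cunha et al. (2022, Theorem 1).

**Lemma 16.** (Lueker) *There is a constant $C_0$ such that the following holds for $0<\xi<1/3$ and $m\ge C_0\ln(1/\xi)$. If $X_1,\dots,X_m$ are independent and uniform on $[-1,1]$, then with probability at least $1-\xi$ every point of $[-1,1]$ is within $\xi$ of a subset sum of the $X_j$.*

Fix an integer $C_1\ge \max\{C_0,1\}$. Let $k$ be large, and put $m=C_1k$ and $M=2km+2k+2$. Thus $k=\Theta(\sqrt M)$.

### 5.1. Layout and optimal plans

The suppliers are $2k+2$ *anchors* $p_\ell,q_\ell$, $\ell=0,\dots,k$, and the members of $km$ *layers* $\{u_j,v_j\}$, $j=1,\dots,km$. Let $G_0=\{1,\dots,km\}$, and let $G_\ell=\{(\ell-1)m+1,\dots,\ell m\}$ for $\ell\ge1$.

Define a graph $H$ on the suppliers. Consecutive layers are joined completely. For each $\ell\ge0$, the anchor $p_\ell$ is joined to both members of the first layer of $G_\ell$, and $q_\ell$ to both members of the last.

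Each layer $j$ has one *marked* edge. It is $p_\ell u_j$ if $j$ is the first element of some $G_\ell$ with $\ell\ge1$, and it is $u_{j-1}v_j$ otherwise. The symmetric travel costs are:

- $1+2^{-j}$ on the marked edge of layer $j$;
- $1$ on the other edges of $H$, and between the depot and every supplier;
- $2$ on all remaining pairs.

Each $x\in\{0,1\}^{km}$ partitions the suppliers into $k+1$ paths of $H$. For $\ell\ge1$, path $\ell$ runs from $p_\ell$ to $q_\ell$ through the layers of $G_\ell$, using $u_j$ if $x_j=1$ and $v_j$ otherwise. Path $0$ runs from $p_0$ to $q_0$ through the remaining member of every layer.

Let $T_x$ be the plan with one two-stop route for each edge of these paths. It has $F=M-k-1$ routes, and its cost is

$$3F+\sum_j2^{-j}\chi_j(x)<3F+1.\tag{7}$$

Here $\chi_j(x)=x_j$ if $j$ is first in some $G_\ell$, and $\chi_j(x)=|x_j-x_{j-1}|$ otherwise.

Write $x=(x^1,\dots,x^k)$, where $x^\ell$ consists of the entries in $G_\ell$. The map $x\mapsto\chi(x)$ is a bijection on each of these segments. Hence the costs (7) are distinct and are ordered lexicographically by $(x^1,\dots,x^k)$, with each segment compared in a fixed total order $\prec$ on $\{0,1\}^m$.

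Let $\beta=M^{-3}$ and $w=M^{-5}$. Define nominal supplies by

$$\bar a_{u_j}=\bar a_{v_j}=1+w,\qquad \bar a_{p_\ell}=\tfrac12+(\ell+1)\beta-|G_\ell|w,\qquad \bar a_{q_\ell}=\tfrac12-(\ell+1)\beta .$$

The nominal supply of each path equals its number of edges.

**Lemma 17.** *Suppose that $\|a-\bar a\|_1\le w/4$ and that $R$ contains all routes with at most two suppliers.*

*(i) $T_x$ is feasible if and only if the supply of each of its paths is at most the number of edges of that path.*

*(ii) If some $T_x$ is feasible, then $z(a)$ is the least cost of a feasible plan of this form.*

**Proof.** (i) By (2), it suffices to check that non-empty proper subsets $J$ of a single path impose no further condition. If $J$ contains no anchor, it meets at least $|J|+1$ edges, and $a(J)<|J|+1$. If it contains an anchor, it meets at least $|J|$ edges, and $a(J)<|J|$.

(ii) An optimal plan costs less than $3F+1$ by (7). Every leg costs at least $1$, so the plan has at most $3F$ legs. Its supplier-to-supplier legs divide the suppliers into connected components, and each route lies within one component.

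Consider a component with $n$ suppliers, of which $\alpha$ are anchors, served by $K$ routes. Its supply differs from $n-\alpha/2$ by less than $1/2$, and exceeds $n$ if $\alpha=0$. Hence

$$b=K-n+\alpha/2$$

is a non-negative multiple of $1/2$, with $b\ge1$ if $\alpha=0$ and $b\ge1/2$ if $\alpha=1$. The component has $2K$ depot legs and at least $n-1$ other legs, and

$$2K+n-1=3(n-\alpha/2)+(2b+\alpha/2-1).$$

The first term on the right sums to $3F$ over the components. The second is non-negative, and vanishes only if $\alpha=2$ and $b=0$.

Therefore the plan has exactly $3F$ legs. Every component has two anchors and $n-1$ routes, and its supplier-to-supplier legs form a spanning tree. No leg can cost $2$, so these trees lie in $H$.

The supply of a component differs from $n-1+\kappa\beta$ by less than $\beta$, where $\kappa$ is the sum of the coefficients $\pm(\ell+1)$ of its two anchors. Feasibility gives $\kappa\le0$. The values of $\kappa$ sum to zero, so all of them vanish. Thus each component contains a pair $p_\ell,q_\ell$.

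The tree path between $p_\ell$ and $q_\ell$ contains no other anchor, so it meets every layer of $G_\ell$. Every layer has two members, and belongs to $G_0$ and to exactly one other $G_\ell$. The components are therefore the vertex sets of the paths of some $x$, and they induce exactly those paths in $H$. The optimal plan has the same cost as $T_x$, and $T_x$ is feasible by (i). □

### 5.2. Repeated halving of the spare capacity

Let $S=F-a(V)$ be the total spare capacity. For $\ell\ge1$, the spare capacity of path $\ell$ is

$$y_\ell(x^\ell)=\theta_\ell-\sum_{j\in G_\ell}x_jD_j,$$

where

$$D_j=a_{u_j}-a_{v_j},\qquad \theta_\ell=m+1-a_{p_\ell}-a_{q_\ell}-\sum_{j\in G_\ell}a_{v_j}.$$

Under the hypothesis of Lemma 17, $T_x$ is feasible exactly when

$$y_\ell(x^\ell)\ge0\quad(\ell=1,\dots,k),\qquad\sum_{\ell=1}^ky_\ell(x^\ell)\le S.\tag{8}$$

Take as new coordinates $S$, the $\theta_\ell$, the $D_j$, and the entries of $a-\bar a$ at the suppliers $v_j$ and $q_\ell$. These are $M$ linear functions of $a-\bar a$ with coefficients in $\{-1,0,1\}$. They determine $a$: solve first for the $u_j$, then for $p_1,\dots,p_k$, and last for $p_0$.

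Put $\eta=M^{-7}$. Let $\nu$ be the distribution in which the new coordinates are independent, $S$ is uniform on $[\eta/20,\eta/10]$, and the others are uniform on $[-\eta,\eta]$. Solving as above shows that $\|a-\bar a\|_1\le5M\eta$ on its support.

**Lemma 18.** *Let $\varepsilon=\eta2^{-k/3}$. There is a set $\mathcal B$ of supply vectors with $\nu(\mathcal B)\ge1-\exp(-\Omega(k))$ such that, for every $R$ as in Lemma 17 and every $a\in\mathcal B$,*

$$z(a-k\varepsilon e_{p_0})<z(a+\varepsilon e_{p_0}).$$

**Proof.** Apply Lemma 16 with $\xi=\varepsilon/(2\eta)$ to the numbers $D_j/\eta$, $j\in G_\ell$, and the target $\theta_\ell/\eta-\xi$. The target lies in $[-1,1]$ except with probability $\xi/2$. Hence, with probability at least $1-2k\xi$,

$$\text{for every }\ell\ge1\text{ there is }\hat x^\ell\text{ with }0\le y_\ell(\hat x^\ell)\le\varepsilon.\tag{9}$$

Next define a greedy process, starting from $S_0=S$. At step $\ell$, let $x^\ell$ be the $\prec$-first segment with $0\le y_\ell(x^\ell)\le S_{\ell-1}$, and put $S_\ell=S_{\ell-1}-y_\ell(x^\ell)$. If there is no such segment, put $S_\ell=0$.

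Condition on $S$ and on the coordinates used in the earlier steps, and write $s=S_{\ell-1}\le\eta/10$. The map

$$\big(\theta_\ell,(D_j)_{j\in G_\ell}\big)\mapsto\big(s-\theta_\ell,(-D_j)_{j\in G_\ell}\big)$$

is a measure-preserving involution of the event $\{s-\eta\le\theta_\ell\le\eta\}$, whose probability is at least $0.95$. It replaces every value $y_\ell$ by $s-y_\ell$. It therefore preserves the set of segments with value in $[0,s]$, and also the first member of that set. Of two outcomes paired by the map, at least one has $S_\ell\le s/2$.

Thus each step at least halves the remaining capacity with conditional probability at least $0.4$. The number of such steps stochastically dominates a binomial variable with parameters $k$ and $0.4$. It is at least $k/3$ with probability $1-\exp(-\Omega(k))$, and then $S_k<\varepsilon$.

Let $\mathcal B$ be the part of the support of $\nu$ on which (9) holds and $S_k<\varepsilon$. For $a\in\mathcal B$, let $\ell$ be the first index with $S_\ell<\varepsilon$. Then $\ell\ge1$, and $x^1,\dots,x^\ell$ exist by (9).

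Put $a^-=a-k\varepsilon e_{p_0}$ and $a^+=a+\varepsilon e_{p_0}$. Both vectors satisfy the hypothesis of Lemma 17. Among the new coordinates only $S$ changes, to $S+k\varepsilon$ and $S-\varepsilon$ respectively. By (8), the plan given by

$$x^*=(x^1,\dots,x^\ell,\hat x^{\ell+1},\dots,\hat x^k)$$

is feasible for $a^-$. The plan given by $(\hat x^1,\dots,\hat x^k)$ is feasible for $a^+$, since $(k+1)\varepsilon\le S$. By Lemma 17(ii), some $T_{\tilde x}$ is optimal for $a^+$.

The vectors $\tilde x$ and $x^*$ cannot agree in their first $\ell$ segments, because those segments use $S-S_\ell>S-\varepsilon$ of the spare capacity. Let $i\le\ell$ be the first index at which they differ. By (8), $0\le y_i(\tilde x^i)\le S_{i-1}$, so the greedy rule gives $x^i\prec\tilde x^i$. Hence $T_{\tilde x}$ costs strictly more than $T_{x^*}$, and $z(a^-)<z(a^+)$. □

**Proof of Theorem 5.** No vector in $\mathcal B$ is $k\varepsilon$-invariant, since a plan optimal at both $a^-$ and $a^+$ would make the two optimal costs equal. Also $k\varepsilon\le2^{-k/3}\le\exp(-c_0\sqrt M)$ for a constant $c_0>0$.

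It remains to pass from $\nu$ to a cube. Let $\sigma=M^{-10}$. Translation by any $\zeta\in[0,\sigma]^M$ shifts each new coordinate by at most $M\sigma$. It therefore changes $\nu$ by at most $20M^2\sigma/\eta=20/M$ in total variation.

If $a$ has distribution $\nu$ and $\zeta$ is independent and uniform, then $a+\zeta\in\mathcal B$ with probability $1-O(1/M)$. Hence, for some $a$ in the support of $\nu$, the set $\mathcal B$ fills all but a fraction $O(1/M)$ of the cube $Q=a+[0,\sigma]^M$. This cube lies in $(0,2)^M$. □

## 6. Discussion and future research

We have established two results on optimality-invariance:

- For all load-independent costs and route restrictions, most supply vectors in any cube of inverse-polynomial side have routes that remain exactly optimal within radius $\exp(-O(\sqrt M\ln^2M))$. The same holds for every choice among finitely many integral polymatroids that cover the cube.
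- For suitable metric costs and a suitable cube of inverse-polynomial side, the typical radius is at most $\exp(-\Omega(\sqrt M))$, even with two stops per truck.

The two-stop case isolates the effect of splitting. Without splitting, the feasibility of two-stop routes depends only on $O(M^2)$ sums, so a union bound gives an inverse-polynomial radius. With splitting, short routes join into long chains that share their capacity.

The results have several limitations. A factor $\ln^2M$ separates the two exponents. Theorem 3 concerns uniform noise, and we have not treated arbitrary independent densities bounded by $1/\sigma$. The costs in Theorem 5 have order $M$ binary digits and are not Euclidean distances in the plane. The competing plans there may be extremely close in cost, so the theorem concerns exact optimality and does not argue against keeping nearly optimal routes.

Three questions remain open. The first is whether planar Euclidean instances admit a larger radius. The second is how many times the optimal plan changes, in expectation, as the supplies move along a randomly shifted line. The dependence of (1) on $\gamma$ is too weak to give a subexponential bound on this number. The third is whether invariance at the radius (1) can be certified more cheaply than by solving the problem at $a-\delta e$ and $a+\delta e$.

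## References

Archetti, C., Savelsbergh, M.W.P., Speranza, M.G., 2006. Worst-case analysis for split delivery vehicle routing problems. Transportation Science 40, 226–234.

Balster, I., Bulhões, T., Munari, P., Pessoa, A.A., Sadykov, R., 2023. A new family of route formulations for split delivery vehicle routing problems. Transportation Science 57, 1359–1378.

Beier, R., Vöcking, B., 2006. Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing 35, 855–881.

Brunsch, T., Röglin, H., 2015. Improved smoothed analysis of multiobjective optimization. Journal of the ACM 62 (1), Article 4.

da Cunha, A., d'Amore, F., Giroire, F., Lesfari, H., Natale, E., Viennot, L., 2022. Revisiting the random subset sum problem. arXiv:2204.13929.

Dror, M., Trudeau, P., 1990. Split delivery routing. Naval Research Logistics 37, 383–402.

Edmonds, J., 1970. Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications. Gordon and Breach, New York, pp. 69–87.

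Gale, D., 1957. A theorem on flows in networks. Pacific Journal of Mathematics 7, 1073–1082.

Gounaris, C.E., Wiesemann, W., Floudas, C.A., 2013. The robust capacitated vehicle routing problem under demand uncertainty. Operations Research 61, 677–693.

Jones, B., Yu, J., Carlsson, J.G., 2025. A lossless a priori splitting rule for split-delivery routing problems. arXiv:2505.09618.

Lee, C.-G., Epelman, M.A., White III, C.C., Bozer, Y.A., 2006. A shortest path approach to the multiple-vehicle routing problem with split pick-ups. Transportation Research Part B 40, 265–284.

Lueker, G.S., 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Structures and Algorithms 12, 51–62.

Moitra, A., O'Donnell, R., 2012. Pareto optimal solutions for smoothed analysts. SIAM Journal on Computing 41, 1266–1284.

Spielman, D.A., Teng, S.-H., 2004. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM 51, 385–463.

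Stein, E.M., 1970. Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton, NJ.

Sungur, I., Ordóñez, F., Dessouky, M., 2008. A robust optimization approach for the capacitated vehicle routing problem with demand uncertainty. IIE Transactions 40, 509–523.
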